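# An exact large-sample criterion for the Steiglitz-McBride method to converge for every plant in open loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiglitz-McBride method fits a rational transfer function by repeated least squares. With white output noise it converges locally, but not always globally. We determine exactly when it converges for all plants. The setting is the large-sample iteration for a scalar system in open loop, with a positive rational input spectrum, white or pre-whitened noise, and a stable plant that is identifiable in the model set. Let $r$ be the number of numerator parameters minus the number of denominator parameters. We define an index $\kappa_r$ of the pre-filtered input spectrum, and prove that the iteration converges for all plants of all orders if and only if $r\ge0$ and $\kappa_r\le1$. In that case, any noise level and any stable initial filter are allowed. Otherwise, for some order, there is an open set of plants for which the usual initialization produces only stable models, with poles drifting to the unit circle. For equal orders and a first order autoregressive input, the threshold is a pole radius of $1/\sqrt2$. For $r\ge0$ and $\kappa_r<1$, we also bound the error after finitely many iterations, including for plants outside the model set.

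## 1 Introduction

Fitting a rational plant model by the prediction error method leads to a non-convex problem. The Steiglitz-McBride method [1], like its frequency domain predecessor [2], replaces that problem by a sequence of linear regressions. Each regression uses data filtered by the inverse of the previous denominator.

Two asymptotically efficient methods for Box-Jenkins systems are built on this iteration. The BJSM method of Zhu and Hjalmarsson [3] whitens the noise with a high order ARX model and then iterates until convergence. The MORSM method of Everitt, Galrinho and Hjalmarsson [4] applies the iteration to data simulated from the ARX model. It needs one iteration asymptotically, although the simulations in [4] favor several. Later multi-step methods [5,6] also use a fixed number of steps.

This line of work avoids the question of when the iteration itself converges. Stoica and Söderström [7] established local convergence for white noise, and global convergence when the signal-to-noise ratio is high enough. They also pointed out that global convergence can fail. The required signal-to-noise ratio depends on the unknown plant, whereas the user controls the input spectrum and the model orders. We know of no published necessary and sufficient condition in terms of these choices.

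This paper gives one, for the large-sample iteration with white or pre-whitened noise and a positive rational input spectrum. It involves only that spectrum and the difference $r$ between the numerator and denominator orders.

There are three contributions. First, we introduce an index $\kappa_r$ and show that, if $r\ge0$ and $\kappa_r\le1$, every stable plant that is identifiable in the model set is recovered from every stable start. Second, we show that in every other case the method fails from its usual start, on an open set of plants of some order. All iterates remain stable, so a stability test does not detect the failure. Third, we derive consequences for the two methods above: consistency of BJSM at every signal-to-noise ratio when the condition holds, and an error bound for the reduction step of MORSM when it holds with $\kappa_r<1$.

## 2 Preliminaries

We write $z$ for the delay $q^{-1}$. A polynomial is *stable* if it has no zeros in $|z|\le1$. A transfer function is stable if it is rational and has no poles there. Coefficients are real unless stated otherwise. With $\mu$ the normalized arc length on the unit circle, let
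$$
\langle X,Y\rangle=\int X\overline Y\,d\mu,\qquad \langle X,Y\rangle_W=\langle WX,WY\rangle ,
$$
with norms $\|\cdot\|$ and $\|\cdot\|_W$. The maximum modulus on the circle is $\|\cdot\|_\infty$.

Let $\mathcal P_n=\operatorname{span}\{z,\dots,z^n\}$, with $\mathcal P_0=\{0\}$, and let $\mathcal S_m$ be the set of stable polynomials in $1+\mathcal P_m$. A *model* is a pair
$$
(F,L)\in(1+\mathcal P_m)\times\mathcal P_{m+r},
$$
where $m\ge1$ and $m+r\ge1$. Its coefficient vector is $\theta$.

**Assumption 2.1 (True system).** The scalar signals satisfy $y_t=G^\circ u_t+H^\circ e_t$. The filter $H^\circ$ is monic, stable and inversely stable. Exactly one model $(F^\circ,L^\circ)$ satisfies $F^\circ G^\circ=L^\circ$, and $F^\circ\in\mathcal S_m$.

We call such a $G^\circ$ a *plant of type $(m,r)$*, and write $\theta_\circ$ for its coefficients. Uniqueness holds when $F^\circ$ and $L^\circ$ are coprime and at least one of them has the largest degree allowed. The plants of a given type form an open set in coefficient space.

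**Assumption 2.2 (Input).** The input is $u_t=F_uw_t$, where $F_u$ is stable and inversely stable, and $\{w_t\}$ is i.i.d. with zero mean and unit variance.

**Assumption 2.3 (Noise).** The sequence $\{e_t\}$ is i.i.d. with zero mean and variance $\sigma^2>0$, and is independent of $\{w_t\}$.

**Assumption 2.4 (Pre-filter).** The $N$ data samples are pre-filtered as $u_t^{\rm pf}=A_Nu_t$ and $y_t^{\rm pf}=A_Ny_t$. The stable filter $A_N$ may depend on the data, and $\|A_N-1/H^\circ\|_\infty\to0$ with probability one (w.p.1).

In the limit, the pre-filtered noise is white and the pre-filtered input has the spectral factor
$$
W=F_u/H^\circ .
$$

## 3 The Steiglitz-McBride Method

### 3.1 The iteration

Given $F\in\mathcal S_m$, one step of the method minimizes
$$
V_N(F',L';F)=\frac1N\sum_{t=1}^N\Big[\frac{F'}{F}y^{\rm pf}_t-\frac{L'}{F}u^{\rm pf}_t\Big]^2 \tag{1}
$$
over all models $(F',L')$, with the filters started at rest. The minimizing $F'$ takes the place of $F$ in the next step. We denote the resulting estimates by $\hat\theta_N^k$.

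As $N\to\infty$, the cost (1) tends to
$$
V(F',L';F)=\Big\|\frac{F'G-L'}{F}\Big\|_W^2+\sigma^2\Big\|\frac{F'}{F}\Big\|^2 , \tag{2}
$$
with $G=G^\circ$. The *large-sample iteration* is
$$
(F_{k+1},L_{k+1})=\arg\min_{F',L'}V(F',L';F_k), \tag{3}
$$
with coefficient vectors $\theta_{k+1}$. It is well defined as long as $F_k$ is stable. The usual start is $F_0=1$, for which $\theta_1$ is the ordinary least squares estimate.

### 3.2 BJSM and MORSM

The original method has $H^\circ=A_N=1$. In BJSM, $A_N$ is the denominator of an estimated ARX model. By [4, Lemma 3.1], which rests on [8], Assumption 2.4 then holds if $w_t$ and $e_t$ are bounded and the ARX order $n_N$ satisfies $n_N\to\infty$ and $n_N^{4+\delta}/N\to0$ for some $\delta>0$.

MORSM starts from an ARX estimate $(\hat A,\hat B)$. Suppose that $\hat A$ is stable and that the cost is evaluated with the exact input spectrum. The reduction step is then (3) with $G=\hat B/\hat A$, $W=\hat AF_u$ and $\sigma=0$. Here, $G$ generally lies outside the model set.

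### 3.3 Available results

Each step of (3) is an equation error fit with input spectrum $|W/F_k|^2$. Such fits can be unstable [9]. They are stable for white inputs, and for autoregressive inputs of low enough order [10,11]. These results correspond to the case $\kappa=0$ of the stability assertion in Lemma A.2. They do not address convergence.

Conditions on the input and the orders are also known to exclude false minima of the output error cost [12]. They do not settle the behavior of (3), which is not constructed as a descent method for that cost.

For white inputs and plants outside the model set, Regalia and Mboup [13] bounded the error at a fixed point by a Hankel singular value; see also [14]. That bound applies once a fixed point has been reached.

## 4 An Index of the Input Spectrum

For $|\zeta|\le1$, define the divided difference
$$
(\Delta_\zeta Y)(z)=z\,\frac{Y(z)-Y(\zeta)}{z-\zeta}=\sum_{i\ge1}z^i\sum_{j\ge i}Y_j\zeta^{j-i}, \tag{4}
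$$
where $Y_j$ are the coefficients of $Y$. For a stable $X$ with $X(0)=0$, let
$$
a_X(\zeta)=\langle\Delta_\zeta(1/W),X\rangle_W,\qquad \rho_X(\zeta)=\operatorname{Re}\langle\Delta_\zeta X,X\rangle_W .
$$

**Definition 4.1.** For $r\ge0$, the index of $W$ is
$$
\kappa_r(W)=\sup\frac{|a_X(\zeta)|^2}{\|X\|_W^2}.
$$
The supremum is over $|\zeta|=1$ and over real, stable $X\ne0$ that vanish at the origin and are orthogonal to $\mathcal P_r$ in $\langle\cdot,\cdot\rangle_W$.

The index can be computed by a frequency sweep. Let $t_i(\zeta)$ be the coefficients of the component of $\Delta_\zeta W$ orthogonal to $W\mathcal P_r$ in $\langle\cdot,\cdot\rangle$. We have $W\Delta_\zeta(1/W)=-\Delta_\zeta W/W(\zeta)$. Also, the maximum of $|\sum t_ix_i|^2$ over real unit vectors $x$ is $\max_\phi\sum_i(\operatorname{Re}e^{\mathrm j\phi}t_i)^2$. Hence
$$
\kappa_r(W)=\max_{|\zeta|=1}\frac{\sum_i|t_i(\zeta)|^2+\big|\sum_it_i(\zeta)^2\big|}{2|W(\zeta)|^2}. \tag{5}
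$$

The index does not depend on the input power, and it is non-increasing in $r$. Write $1/W=\sum_jc_jz^j$. The first $r$ coefficients of $\Delta_\zeta(1/W)$ do not contribute to $a_X$ in Definition 4.1, so
$$
\kappa_r(W)\le\|W\|_\infty^2\sum_{i>r}\Big(\sum_{j\ge i}|c_j|\Big)^2\to0\quad\text{as }r\to\infty . \tag{6}
$$

For $r=0$, the sum $\sum_i|t_i|^2$ is the local Dirichlet integral of $W$. With $\Phi=|W|^2$, the formula of Richter and Sundberg [15] reads
$$
\frac{\sum_i|t_i(\zeta)|^2}{|W(\zeta)|^2}=\int\Big[\frac{\Phi(z)}{\Phi(\zeta)}-1-\log\frac{\Phi(z)}{\Phi(\zeta)}\Big]\frac{d\mu(z)}{|z-\zeta|^2}.
$$
Thus $\kappa_0$ lies between one half of the maximum of this integral and the maximum itself. It measures how much the spectrum varies on a logarithmic scale.

The role of the index can be explained informally as follows. Suppose that some model poles are close to the unit circle, and let $X$ be the transfer function from the input to the residual. In the regime studied in Appendix C, one step multiplies the distance from such a pole to the circle by about $1+2\rho_X(\zeta)/\sigma^2$, where $\zeta$ marks the frequency of the pole. The circle therefore repels if $\rho_X>0$ and attracts if $\rho_X<0$. The condition $\kappa_r\le1$ says precisely that $\rho_X$ is never negative for $X$ orthogonal to $\mathcal P_r$. The same sign turns out to control the iteration far from the circle.

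## 5 Convergence Properties

We begin with sufficiency.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold, with $r\ge0$ and $\kappa_r(W)\le1$. For every $F_0\in\mathcal S_m$, all polynomials $F_k$ in (3) are stable and satisfy*
$$
\|F^\circ/F_{k+1}\|\;\|F_{k+1}/F_k\|\le\|F^\circ/F_k\| . \tag{7}
$$
*Moreover, $\theta_k\to\theta_\circ$ geometrically.*

*Proof.* Given in Appendix B.

The quantity $\log\|F^\circ/F\|^2$ is the Itakura distance [16] between two autoregressive models. By (7), it is a Lyapunov function, and each step reduces it by at least the Itakura distance between consecutive iterates.

The next theorem is the converse.

**Theorem 5.2.** *Let $W$ be stable and inversely stable, and let $\sigma^2>0$. Suppose that either $r<0$, or $r\ge0$ and $\kappa_r(W)>1$. For each of the following behaviors, there are an order $m$ and a non-empty open set of plants of type $(m,r)$ on which (3), started at $F_0=1$, shows that behavior.*

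*(a) Every $F_k$ is stable, at least two zeros of $F_k$ tend to the unit circle, and*
$$
\liminf_{k\to\infty}\|G^\circ-L_k/F_k\|_W>0 .
$$

*(b) $F_1$ is stable, but $F_2$ is not.*

*Proof.* Given in Appendix C.

The two theorems together give the criterion.

**Corollary 5.1.** *Fix a stable and inversely stable $W$, an integer $r$, and $\sigma^2>0$. The following are equivalent, where (ii)–(iv) are required for every $m$ and every plant of type $(m,r)$.*

*(i) $r\ge0$ and $\kappa_r(W)\le1$.*

*(ii) The iteration (3) stays stable and converges to $\theta_\circ$ from every stable start.*

*(iii) It does so from $F_0=1$.*

*(iv) It stays stable when started from $F_0=1$.*

By (6), each spectrum has a finite least value of $r$ for which (i) holds. When (i) fails, the method may still converge for a particular plant, or for all plants of a particular order. The order constructed in Theorem 5.2 can be large.

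We now return to finite data.

**Theorem 5.3.** *Let Assumptions 2.1–2.4 hold, and fix $F_0\in\mathcal S_m$. The following hold w.p.1.*

*(a) If $F_0,\dots,F_{k-1}$ in (3) are stable, then $\hat\theta_N^k\to\theta_k$ as $N\to\infty$.*

*(b) Let $r\ge0$ and $\kappa_r(W)\le1$. For all sufficiently large $N$, every iterate of (1) is stable, and $\hat\theta_N^k$ converges to a limit $\hat\theta_N$ as $k\to\infty$. Moreover, $\hat\theta_N\to\theta_\circ$ as $N\to\infty$.*

*Proof.* Given in Appendix D.

Part (b) gives convergence and consistency of BJSM with no condition on the signal-to-noise ratio. Part (a) transfers the failures of Theorem 5.2 to any fixed number of iterations on long records. We make no claim about those plants when $k\to\infty$ with $N$ fixed.

The last result allows a plant outside the model set, as in MORSM. In that application, $\sigma^2$ can be treated as a regularization parameter.

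**Theorem 5.4.** *Let $W$ be stable and inversely stable, with $r\ge0$ and $\kappa=\kappa_r(W)<1$. Let $G$ be stable with $G(0)=0$, and let $\sigma\ge0$. If $\sigma=0$, assume that no model satisfies $FG=L$. Define*
$$
\epsilon_\infty=\inf_{F\in\mathcal S_m,\ L\in\mathcal P_{m+r}}\|W(G-L/F)\|_\infty .
$$
*Then (3), started at $F_0=1$, is well defined and every $F_k$ is stable. With $V_k=V(F_{k+1},L_{k+1};F_k)$, we have for every $K\ge1$*
$$
\min_{0\le k<K}(V_k-\sigma^2)\le\beta_K:=\frac{4^{m/K}(\sigma^2+\epsilon_\infty^2)-\sigma^2}{1-\kappa}. \tag{8}
$$
*If $\sigma>0$, the minimizing index $k$ also satisfies*
$$
\|G-L_{k+1}/F_k\|_W^2\le\big(1+\|WG\|_\infty^2/\sigma^2\big)\,\beta_K . \tag{9}
$$

*Proof.* Given in Appendix E.

These bounds do not require the iterates to converge. For a plant in the model set and $K\ge m$, the right side of (9) is at most
$$
\frac{3m\,(\sigma^2+\|WG\|_\infty^2)}{(1-\kappa)K}.
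$$
The pole locations and the distance to a pole-zero cancellation do not enter.

## 6 Examples

### 6.1 Autoregressive spectra

Let $1/W=1+c_1z+\dots+c_pz^p$. Then $\Delta_\zeta(1/W)$ is a polynomial with leading term $c_pz^p$, so $\kappa_r=0$ for $r\ge p$. By the Levinson recursion, the squared $W$-distance from $z^p$ to $\mathcal P_{p-1}$ is $1/(1-c_p^2)$. Hence, for $p\ge1$,
$$
\kappa_{p-1}=\frac{c_p^2}{1-c_p^2}.
$$
In particular, take equal orders and $W=1/(1-cz)$. The iteration converges for all plants if and only if $|c|\le1/\sqrt2$.

### 6.2 White input and colored noise

Consider BJSM with a white input and $H^\circ=1/(1+cz)$, where $0<|c|<1$. Then $W=1+cz$ and $\Delta_\zeta W=cz$. The orthogonal complement of $W\mathcal P_r$ in $\mathcal P_{r+1}$ is spanned by $\sum_{i=0}^r(-1/c)^iz^{i+1}$. Therefore, (5) gives
$$
\kappa_r=\frac{c^2}{(1-|c|)^2\sum_{i=0}^rc^{-2i}} .
$$
For equal orders, the criterion is $|c|\le1/2$. For $|c|=0.9$, we find $\kappa_{13}\approx1.05$ and $\kappa_{14}\approx0.84$, so it holds exactly when $r\ge14$.

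### 6.3 The spectra used for MORSM in [4]

For $r=0$ and $\zeta=\pm1$, keeping only $t_1$ in (5) gives
$$
\kappa_0\ge|1-W(0)/W(\pm1)|^2 .
$$
Since $W(0)^2$ is the geometric mean of $\Phi$, the criterion fails whenever $\Phi$ is below one quarter of its geometric mean at frequency $0$ or $\pi$.

The first simulation in [4] has
$$
W=\frac{1-0.9z}{(1+0.7z)(1-z+0.89z^2)},
$$
for which this bound gives $\kappa_0>199$. BJSM converged for the plant simulated there. By Theorem 5.2, its large-sample iteration fails for other plants with the same input and noise spectra.

## 7 Conclusion

For open loop data with a positive rational input spectrum and whitened noise, the large-sample Steiglitz-McBride iteration converges for all plants of all orders exactly when $r\ge0$ and $\kappa_r\le1$. Under this condition, the Itakura distance to the true denominator decreases at every step. Beyond it, the unit circle attracts the iterates for some plants, even from the least squares start.

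The condition can be checked without knowing the plant. Two questions remain open: the exact criterion at a fixed order, and its counterpart for multivariable matrix fraction models.

## A Auxiliary lemmas

Let $[Y]_+$ be the part of a Fourier series with strictly positive powers of $z$. Three identities follow directly from (4):
$$
\Delta_\zeta(YZ)=Y\Delta_\zeta Z+Z(\zeta)\Delta_\zeta Y, \tag{A.1}
$$
$$
\int\overline{Y(\zeta)}\,\Delta_\zeta Z\,d\mu(\zeta)=[\overline YZ]_+, \tag{A.2}
$$
$$
2\operatorname{Re}\langle\Delta_\zeta x,x\rangle=\|x\|^2+|x(\zeta)|^2\quad\text{if }x(0)=0,\ |\zeta|=1. \tag{A.3}
$$
For the last one, note that $\langle\Delta_\zeta x,x\rangle=\sum_{j\ge i\ge1}x_j\overline{x_i}\,\zeta^{j-i}$.

**Lemma A.1.** *Let $X$ and $X'$ be stable and vanish at the origin. Put $x=WX$ and $x'=WX'$. For $|\zeta|=1$,*
$$
\langle\Delta_\zeta X',X\rangle_W=\langle\Delta_\zeta x',x\rangle+x'(\zeta)a_X(\zeta), \tag{A.4}
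$$
$$
2\rho_X(\zeta)=\|X\|_W^2-|a_X(\zeta)|^2+\big|x(\zeta)+\overline{a_X(\zeta)}\big|^2 . \tag{A.5}
$$

*Proof.* By (A.1), $W\Delta_\zeta X'=\Delta_\zeta x'+x'(\zeta)W\Delta_\zeta(1/W)$. Taking the inner product with $x$ gives (A.4). For (A.5), set $X'=X$, use (A.3), and complete the square. ∎

**Lemma A.2.** *Let $G$ be stable with $G(0)=0$, let $\sigma\ge0$, and let $F\in\mathcal S_m$. Let $(F_+,L_+)$ minimize (2), and put $X=(F_+G-L_+)/F$. Suppose that an integer $j\ge0$ satisfies*
$$
j+\deg F\le m+r,\qquad\kappa:=\kappa_j(W)\le1 .
$$
*If $\sigma=0$, suppose also that $\kappa<1$ and $X\ne0$. Then $F_+$ is stable, and every model $(F',L')$ satisfies*
$$
V(F',L';F)\ge\Big\|\frac{F'}{F_+}\Big\|^2\Big(\sigma^2\Big\|\frac{F_+}F\Big\|^2+(1-\kappa)\|X\|_W^2\Big). \tag{A.6}
$$

*Proof.* The normal equations are
$$
\Big\langle\frac{QG-P}{F},X\Big\rangle_W+\sigma^2\Big\langle\frac QF,\frac{F_+}F\Big\rangle=0 \tag{A.7}
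$$
for $Q\in\mathcal P_m$ and $P\in\mathcal P_{m+r}$. By linearity, they also hold for complex coefficients. With $Q=0$, they show that $X$ is $W$-orthogonal to $\mathcal P_{m+r}/F$, which contains $\mathcal P_j$. Thus
$$
|a_X(\zeta)|^2\le\kappa\|X\|_W^2\quad\text{for }|\zeta|=1. \tag{A.8}
$$

Put $X'=(F'G-L')/F$. For $|\zeta|\le1$, choose
$$
Q=F_+(\zeta)\Delta_\zeta F'-F'(\zeta)\Delta_\zeta F_+,\qquad P=F_+(\zeta)\Delta_\zeta L'-F'(\zeta)\Delta_\zeta L_+ .
$$
By (A.1),
$$
QG-P=F_+(\zeta)\Delta_\zeta(FX')-F'(\zeta)\Delta_\zeta(FX).
$$
Also by (A.1), $\Delta_\zeta(FX')/F=\Delta_\zeta X'+X'(\zeta)(\Delta_\zeta F)/F$. The last term is $W$-orthogonal to $X$, since $\deg F\le m+r$. The same holds with $X$ in place of $X'$. Hence (A.7) becomes
$$
F_+(\zeta)\langle\Delta_\zeta X',X\rangle_W-F'(\zeta)\langle\Delta_\zeta X,X\rangle_W+\sigma^2\Big\langle\frac QF,\frac{F_+}F\Big\rangle=0. \tag{A.9}
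$$

*Stability.* Suppose that $F_+(\zeta)=0$ for some $|\zeta|\le1$, and take $F'=1$. Then $Q=-zF_+/(z-\zeta)$. We have $\operatorname{Re}[z/(z-\zeta)]\ge1/2$ for $|z|=1$, $z\neq\zeta$, and $\|F_+/F\|\ge1$. So (A.9) gives $\rho_X(\zeta)\le-\sigma^2/2$.

On the other hand, (A.5) and (A.8) give $2\rho_X\ge(1-\kappa)\|X\|_W^2$ on the circle. Since $\rho_X$ is harmonic, this holds on the whole disc. The two bounds contradict each other, so $F_+$ is stable.

*The inequality.* Put $h=F'/F_+$. Then $Q=F_+(\zeta)F_+\Delta_\zeta h$, and (A.9) reads
$$
\langle\Delta_\zeta X',X\rangle_W-h(\zeta)\langle\Delta_\zeta X,X\rangle_W+\sigma^2\int|F_+/F|^2\,\Delta_\zeta h\,d\mu=0 .
$$
Multiply by $2\overline{h(\zeta)}$, integrate over $|\zeta|=1$, and take the real part. With $\tilde x=WX+\overline{a_X}$ on the circle, the three terms are as follows.

- By (A.4) and (A.2), the first is $2\operatorname{Re}\langle WX',h\tilde x\rangle$.
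- By (A.5), the second is $-\int|h|^2(\|X\|_W^2-|a_X|^2)\,d\mu-\|h\tilde x\|^2$.
- By (A.2) and $2\operatorname{Re}[\,|h|^2]_+=|h|^2-\|h\|^2$, the third is $\sigma^2(\|F'/F\|^2-\|h\|^2\|F_+/F\|^2)$.

Their sum is zero. Completing the square gives the identity
$$
V(F',L';F)=\sigma^2\|h\|^2\Big\|\frac{F_+}F\Big\|^2+\int|h|^2\big(\|X\|_W^2-|a_X|^2\big)d\mu+\|WX'-h\tilde x\|^2 .
$$
Now (A.6) follows from (A.8). ∎

## B Proof of Theorem 5.1

Apply Lemma A.2 with $j=r$ and $(F',L')=(F^\circ,L^\circ)$. Since $V(F^\circ,L^\circ;F)=\sigma^2\|F^\circ/F\|^2$, we obtain stability and (7).

For $F\in\mathcal S_m$ and $F'\in1+\mathcal P_m$,
$$
\|F'/F\|^2=1+\|(F'-F)/F\|^2 . \tag{B.1}
$$
By (7), the iterates therefore remain in
$$
\mathcal K=\{F\in\mathcal S_m:\|F^\circ/F\|\le\|F^\circ/F_0\|\}.
$$
This set is compact. It is bounded because $\|F\|_\infty\le2^m$ on $\mathcal S_m$. A limit $F$ of its elements has no zeros in the open disc. By Fatou's lemma, it satisfies the same norm bound, so it has no zeros on the circle either.

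By (7), the product $\prod_k\|F_{k+1}/F_k\|$ is finite. Then (B.1) gives $F_{k+1}-F_k\to0$.

Let $f$, $f'$ and $f^\circ$ be the coefficient vectors of $F$, $F'$ and $F^\circ$. Minimizing (2) over $L'$ leaves
$$
\sigma^2+(f'-f^\circ)^\top R(f)(f'-f^\circ)+\sigma^2(f'-f)^\top S(f)(f'-f),
$$
where the matrices $R$ and $S$ are smooth on $\mathcal S_m$. The matrix $S$ is positive definite by (B.1). So is $R$, because a null vector would give a second model with $F'G^\circ=L'$. One step is therefore
$$
f_+-f^\circ=[R(f)+\sigma^2S(f)]^{-1}\sigma^2S(f)\,(f-f^\circ). \tag{B.2}
$$

Every limit point of $\{F_k\}$ lies in $\mathcal K$ and is fixed by (B.2). It then satisfies $R(f)(f-f^\circ)=0$. Hence $F_k\to F^\circ$.

At $f^\circ$, the derivative of (B.2) is self-adjoint in the inner product defined by $R+\sigma^2S$, and its eigenvalues lie in $(0,1)$. So (B.2) is a contraction near $f^\circ$, and the convergence is geometric. Finally, $L_{k+1}$ is a smooth function of $F_k$ that equals $L^\circ$ at $F^\circ$. ∎

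## C Proof of Theorem 5.2

The plant will have two parts. The first makes certain points of the unit circle attracting. The second consists of strong, lightly damped modes, and places zeros of $F_1$ near those points.

### C.1 The attracting part

Put $s=\max(-r,0)$ and $\ell=|r|=r+2s$. Let
$$
J=(1-\varrho z)^s,\qquad\tilde W=W/J^2,\qquad0<\varrho<1 .
$$
We claim that $\varrho$ can be chosen so that
$$
\kappa_\ell(\tilde W)>1. \tag{C.1}
$$
For $r\ge0$, we have $J=1$, and this is the hypothesis.

Let $r<0$, and suppose that (C.1) fails along a sequence $\varrho\to1$. Definition 4.1 with $\zeta=-1$ then gives $P_\varrho\in\mathcal P_s$ such that
$$
\big\|\big(\Delta_{-1}(J^2/W)-P_\varrho\big)W/J^2\big\|\le1 .
$$
The $P_\varrho$ are bounded, so they have a limit point $P$. By Fatou's lemma, $\Delta_{-1}((1-z)^{2s}/W)-P$ vanishes to order $2s$ at $z=1$. By (4), so does the polynomial $4^s/W(-1)+(z+1)P/z$. Its degree is at most $s$, so it is identically zero. Evaluating at $z=-1$ gives a contradiction. We now fix $J$ satisfying (C.1).

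In the rest of this appendix, $a_X$, $\rho_X$ and orthogonality refer to $\tilde W$.

**Lemma C.1.** *There are an even $d\ge2$, a polynomial $E\in\mathcal P_{d+\ell}$ of degree $d+\ell$ orthogonal to $\mathcal P_\ell$, and a polynomial $U$ with $U(0)=1$, with the following properties.*

- *All zeros of $U$ lie on the unit circle.*
- *On the circle, $|U|$ attains its maximum at exactly $d$ points $\zeta_1,\dots,\zeta_d$. These points are non-real, and the maxima are non-degenerate.*
- *$\rho_E(\zeta_j)<0$ for every $j$.*

*Proof.* By (C.1), density of polynomials and continuity in $\zeta$, there are a non-real $\zeta$ on the circle and a polynomial $X\perp\mathcal P_\ell$ with $X(0)=0$ and $|a_X(\zeta)|>\|X\|_{\tilde W}$. Choose $\omega\in\mathbb C$ so that
$$
\tilde W(\zeta)(X(\zeta)+\omega)+\overline{a_X(\zeta)}=0 .
$$
Consider the real polynomials $\frac2M\sum_{i=1}^M\operatorname{Re}(\omega\zeta^{-i})z^i$. As $M\to\infty$, their norms tend to zero and their values at $\zeta$ tend to $\omega$. This remains true after their projections on $\mathcal P_\ell$ are removed.

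Add one of the resulting polynomials to $X$. For large $M$, (A.5) shows that the sum $E$ has $\rho_E(\zeta)<0$. A small perturbation orthogonal to $\mathcal P_\ell$ makes its degree $d+\ell$ with $d$ even.

The function $\rho_E$ is continuous and symmetric under conjugation. So there is an open interval $I\subset(-1,1)$ such that $\rho_E(e^{\mathrm j\phi})<0$ whenever $\cos\phi\in I$. Take a Chebyshev polynomial of degree $M$ with at least $d/2$ critical points in $I$, and select $d/2$ of them.

Map each nearby polynomial of degree $M$ to its values at its $M-1$ critical points and at $\pm1$. The derivative of this map is evaluation at $M+1$ distinct points, so the map is locally invertible (compare [17]). We can thus keep modulus one at the selected points, which stay in $I$, and reduce the modulus slightly at all the others.

The perturbed polynomial has $M$ simple zeros $x_i\in(-1,1)$, so its critical points are non-degenerate. Take $U=\prod_i(1-2x_iz+z^2)$, and note that $|U(e^{\mathrm j\phi})|=2^M\prod_i|\cos\phi-x_i|$. ∎

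Put
$$
g_j=1+2\rho_E(\zeta_j)/\sigma^2 .
$$
Since $\rho_E$ is quadratic in $E$, we can scale $E$ and fix $c>0$ so that, for all $j$,
$$
2c\le g_j\le1-2c\ \text{ for part (a)},\qquad g_j\le-2c\ \text{ for part (b)}. \tag{C.2}
$$

### C.2 The plant

By polynomial division, there is a polynomial $E_1$ of degree $d+\ell-s$ with $E_1(0)=0$ and $E-JE_1\in\mathcal P_s$. For an integer $\nu\ge1$, $0<\tau<1$ and $\eta>0$, define
$$
T(z)=U(\tau z)^\nu,\qquad D=JT,\qquad n=\deg D,\qquad m=n+d,
$$
$$
G^\circ=\frac{E_1}{J}+\frac{z}{\eta D}. \tag{C.3}
$$
Then $F^\circ=D$ is stable, and $L^\circ=E_1T+z/\eta$ has degree exactly $m+r$. For small $\eta$, these polynomials are coprime. So (C.3) is a plant of type $(m,r)$.

For $\lambda\in\mathbb C^d$, write
$$
C_\lambda=\prod_j(1-\lambda_jz),\qquad\varepsilon_j=1-|\lambda_j|^2 .
$$
Let $\lambda_j^*=\overline{\zeta_j}$. Let $\Omega_b$ be the compact set of $\lambda$ that have the same conjugate symmetry as $\lambda^*$ and satisfy $|\lambda_j|\le1$ and $|\lambda_j-\lambda_j^*|\le b$. On this set, $\varepsilon_j\le2b$.

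We always take $b$ so small that the $\lambda_j$ stay away from each other, from the real axis, and from the radii ending at the zeros of $U$. Then $C_\lambda$ and $D$ are coprime.

### C.3 One step near the unit circle

**Lemma C.2.** *There are $B,b>0$, independent of $\nu$, $\tau$ and $\eta$, with the following property. For each $\nu$, and each $\tau$ close enough to one, there is a compact neighborhood $\mathcal D\subset\mathcal S_n$ of $D$ such that the statement below holds for all small $\eta$.*

*If $D'\in\mathcal D$, $\lambda\in\Omega_b$ and all $\varepsilon_j>0$, then (3) maps $F=D'C_\lambda$ to $D^+C_{\lambda^+}$. Here $D^+\in\mathcal D$, the vector $\lambda^+$ has the same conjugate symmetry as $\lambda$, and*
$$
|\lambda_j^+-\lambda_j|\le2B\varepsilon_j,\qquad|\varepsilon_j^+-g_j\varepsilon_j|\le c\,\varepsilon_j . \tag{C.4}
$$

*Proof.* We rewrite the least squares problem so that its normal equations remain regular at $\eta=0$ and at $\varepsilon_j=0$. Allowing complex unknowns does not change the minimizer.

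*Step 1: coordinates.* Write $C=C_\lambda$ and $\varphi_j=z/(1-\lambda_jz)$. Since $C$ and $D$ are coprime, each model has a unique representation
$$
F'=C\,(DZ+\eta\delta),\qquad L'=zCZ/\eta+L'',\qquad Z=1+\sum_j\varepsilon_j\alpha_j\varphi_j, \tag{C.5}
$$
with $\alpha\in\mathbb C^d$, $\delta\in\mathcal P_n$ and $L''\in\mathcal P_{m+r}$. Substituting (C.3) gives
$$
\frac{J^2(F'G^\circ-L')}{DC}=JE_1Z+\frac{z\delta C-L''D}{T^2C}+\frac{\eta\delta E_1}T .
$$

By coprimeness, $(\delta,L'')\mapsto z\delta C-L''D$ is a bijection onto $\mathcal P_{m+r+n}$. Since $m+r+n=\ell+d+2\deg T$, partial fractions give
$$
\frac{\mathcal P_{m+r+n}}{T^2C}=\mathcal P_\ell\oplus\operatorname{span}\{\varphi_j\}\oplus\mathcal V,\qquad\mathcal V=\frac{\mathcal P_{2\deg T}}{T^2}.
$$
This space contains $(E-JE_1)Z$. We may therefore replace $(\delta,L'')$ by unknowns $\beta\in\mathbb C^d$, $p\in\mathcal P_\ell$ and $v\in\mathcal V$, defined by
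$$
\frac{z\delta C-L''D}{T^2C}=(E-JE_1)Z+\sum_j\varepsilon_j\beta_j\varphi_j+p+v .
$$
The cost (2) becomes
$$
\Big\|\frac D{D'}\Big(EZ+\sum_j\varepsilon_j\beta_j\varphi_j+p+v+\frac{\eta\delta E_1}T\Big)\Big\|_{\tilde W}^2+\sigma^2\Big\|\frac D{D'}\Big(Z+\frac{\eta\delta}D\Big)\Big\|^2 . \tag{C.6}
$$
Here $\delta$ is an affine function of $(\varepsilon_j\alpha_j,\varepsilon_j\beta_j,p,v)$, whose coefficients are continuous on $\Omega_b$.

*Step 2: continuity.* Form the normal equations of (C.6), and divide those for $\alpha_j$ and $\beta_j$ by $\varepsilon_j$. Each coefficient of this *scaled system* is a combination, with continuous weights, of terms $\langle Y,1\rangle$ and of the following terms or their conjugates:
$$
\langle Y,\varphi_j\rangle=\sum_{i\ge1}Y_i\overline{\lambda_j}^{\,i-1},
$$
$$
\varepsilon_l\langle Y\varphi_l,\varphi_j\rangle=\frac{\varepsilon_l}{1-\lambda_l\overline{\lambda_j}}\Big(\sum_{i\ge0}Y_{-i}\lambda_l^i+\sum_{i\ge1}Y_i\overline{\lambda_j}^{\,i}\Big). \tag{C.7}
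$$
In each term, $Y$ is rational with no poles on the circle. Its Fourier coefficients $Y_i$ depend continuously on the parameters in the $\ell^1$ norm.

So the scaled system extends continuously to all $\lambda\in\Omega_b$ and to $\eta=0$. At $\lambda=\lambda^*$, the quantity (C.7) equals $Y(\zeta_j)$ if $l=j$, and zero otherwise.

*Step 3: the reduced system.* Set $\eta=0$ and $D'=D$, and omit $v$ and its equations. The remaining system does not involve $\nu$ or $\tau$. At $\lambda^*$, with inner products understood by continuity, it reads
$$
\langle E+p,z^i\rangle_{\tilde W}=0,\qquad i=1,\dots,\ell,
$$
$$
\langle E+p,\varphi_j\rangle_{\tilde W}+|\tilde W(\zeta_j)|^2\big(\alpha_jE(\zeta_j)+\beta_j\big)=0,
$$
$$
\langle E+p,E\varphi_j\rangle_{\tilde W}+|\tilde W(\zeta_j)|^2\,\overline{E(\zeta_j)}\big(\alpha_jE(\zeta_j)+\beta_j\big)+\sigma^2\alpha_j=0 .
$$
The first line gives $p=0$. Subtract $\overline{E(\zeta_j)}$ times the second line from the third, and use $(E-E(\zeta_j))\varphi_j=-\zeta_j\Delta_{\zeta_j}E$. This gives $\alpha_j=\alpha_j^*$, where
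$$
\alpha_j^*=\frac{\overline{\zeta_j}}{\sigma^2}\langle E,\Delta_{\zeta_j}E\rangle_{\tilde W},\qquad1+2\operatorname{Re}(\zeta_j\alpha_j^*)=g_j. \tag{C.8}
$$
The second line then determines $\beta_j$. This elimination also shows that the system is nonsingular.

Put $B=1+\max_j|\alpha_j^*|$, and fix $0<\gamma<1/2$ with $2(2B+1)\gamma\le c/2$. Choose $b$ so small that $(2B+8B^2)b\le c/2$, and so that on $\Omega_b$ the reduced system is nonsingular with $|\alpha_j-\alpha_j^*|<\gamma$. Steps 4 and 5 may reduce $b$ further, independently of $\nu$, $\tau$ and $\eta$.

*Step 4: restoring $v$.* Fix $\nu$, and use an orthonormal basis of $\mathcal V$. Let $v=P/T^2$ be a unit vector, and let $\tau\to1$.

The polynomials $P$ are bounded. By Fatou's lemma, any limit point is divisible by $U^{2\nu}$. It also vanishes at the origin and has degree at most $\deg U^{2\nu}$, so it is zero. Thus $v\to0$ uniformly on compact sets that avoid the zeros of $U$.

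Apart from the identity Gram block, the coefficients involving $\mathcal V$ are bounded multiples of $\langle Yv,1\rangle$ or $\langle Yv,\varphi_j\rangle$, or their conjugates. Here $Y$ belongs to a finite list that is independent of $\nu$ and $\tau$. Take $R_0<1$ such that no $Y$ has a pole in $R_0\le|z|\le1$, and require $b<1-R_0$. Moving the contour gives
$$
\langle Yv,\varphi_j\rangle=\frac{Y(\overline{\lambda_j})\,v(\overline{\lambda_j})}{\overline{\lambda_j}}+\frac1{2\pi\mathrm j}\oint_{|z|=R_0}\frac{Y(z)v(z)}{z(z-\overline{\lambda_j})}\,dz ,
$$
which tends to zero uniformly on $\Omega_b$. The same contour shows that $\langle Yv,1\rangle\to0$.

So, at $\eta=0$ and $D'=D$, the scaled system tends uniformly to the reduced system together with the equations $v=0$. Fix $\tau$ close enough to one. By Step 2 and compactness, we can choose $\mathcal D$ so that the full system is nonsingular, with
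$$
|\alpha_j-\alpha_j^*|<\gamma ,
$$
for all $D'\in\mathcal D$, $\lambda\in\Omega_b$ and small $\eta\ge0$. Its solution is continuous on this compact set. In particular, $\delta$ is bounded.

*Step 5: the new zeros.* By (C.5), for $\xi$ near $\lambda_j$, the equation $F_+(1/\xi)=0$ is equivalent to
$$
(\xi-\lambda_j)(1+\psi_j(\xi))+\varepsilon_j\alpha_j=0,\qquad\psi_j(\xi)=\sum_{l\ne j}\frac{\varepsilon_l\alpha_l}{\xi-\lambda_l}+\eta\,\frac{\delta(1/\xi)}{D(1/\xi)} .
$$
Consider the disc $|\xi-\lambda_j|\le2B\varepsilon_j$. Since $|\alpha_l|\le B$, the sum in $\psi_j$ has modulus below $\gamma/2$ there if $b$ is small. So does the last term if $\eta$ is small.

By Rouché's theorem, the disc contains exactly one solution $\lambda_j^+$. It satisfies
$$
|\lambda_j^+-\lambda_j+\varepsilon_j\alpha_j^*|\le(2B+1)\gamma\varepsilon_j .
$$
Expanding $1-|\lambda_j^+|^2$ and using (C.8), we obtain
$$
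|\varepsilon_j^+-g_j\varepsilon_j|\le\big[2(2B+1)\gamma+2Bb+8B^2b\big]\varepsilon_j\le c\,\varepsilon_j .
$$
This proves (C.4). Conjugate symmetry follows from uniqueness of the solutions.

Finally, set $\lambda_j^+=\lambda_j$ when $\varepsilon_j=0$. Then $\lambda^+$, and hence $D^+=F_+/C_{\lambda^+}$, is continuous in $(\eta,D',\lambda)$. At $\eta=0$, (C.5) gives $D^+=D$ for every $D'$ and $\lambda$. By compactness, $D^+\in\mathcal D$ for all small $\eta$. ∎

### C.4 The first iterate

**Lemma C.3.** *Let $F_0=1$ and $0<b'\le b$. If $\nu$ is large enough, and $\tau$ is then close enough to one, $F_1$ is stable for every $\eta>0$. Moreover, each limit point of $F_1$ as $\eta\to0$ has the form $DC_\lambda$ with $\max_j|\lambda_j-\lambda_j^*|<b'$.*

*Proof.* For large $\nu$, (6) gives $\kappa_{m+r}(W)\le1$. Lemma A.2 with $F=1$ and $j=m+r$ shows that $F_1$ is stable. In particular, it is bounded as $\eta\to0$.

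Put $C^*=C_{\lambda^*}$. Comparison with the model $(DC^*,zC^*/\eta)$ gives
$$
V(F_1,L_1;1)\le c_1^2\|DC^*\|^2,\qquad c_1^2=\sigma^2+\|WE_1/J\|_\infty^2 . \tag{C.9}
$$
The right side does not depend on $\eta$. By (C.3), the distance from $zF_1/D$ to $\mathcal P_{m+r}$ is therefore $O(\eta)$. So each limit point of $F_1$ equals $DC$ for some $C\in1+\mathcal P_d$. The noise term in (C.9) then yields
$$
\|D(C-C^*)\|\le(1+c_1/\sigma)\|DC^*\| . \tag{C.10}
$$

Let $\tau\to1$, and then $\nu\to\infty$. By Lemma C.1 and Laplace's method, the probability measures $|D|^2d\mu/\|D\|^2$ converge weakly to a measure supported on $\{\zeta_1,\dots,\zeta_d\}$, with positive mass at each point.

Since $C^*$ vanishes at these points, $\|DC^*\|/\|D\|\to0$. No non-zero element of $\mathcal P_d$ vanishes at all of them. So the quadratic form $Q\mapsto\|DQ\|^2/\|D\|^2$ has a positive definite limit on $\mathcal P_d$.

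Now (C.10) gives $C\to C^*$, uniformly over the limit points. The claim follows because the zeros of $C^*$ are simple. ∎

### C.5 Completing the proof

Take $B$ and $b$ from Lemma C.2, and put $b'=b/(1+4B/c)$. Choose $\nu$ by Lemma C.3. Then choose $\tau$ close enough to one for both lemmas, and take $\mathcal D$ from Lemma C.2.

Factorization into coprime factors is continuous. So, for small $\eta$, Lemma C.3 gives $F_1=D'C_\lambda$, with $D'$ in the interior of $\mathcal D$, $|\lambda_j-\lambda_j^*|<b'$ and $|\lambda_j|<1$.

In case (b), (C.2) and (C.4) give $\varepsilon_j^+<0$. Hence $F_2$ has a zero in the open unit disc.

In case (a), they give
$$
c\,\varepsilon_j\le\varepsilon_j^+\le(1-c)\varepsilon_j .
$$
The total displacement of $\lambda_j$ over any number of steps is then at most $4Bb'/c$. So $\lambda$ never leaves $\Omega_b$, and Lemma C.2 applies at every step by induction. All $F_k$ are stable, and $d\ge2$ of their zeros tend to the circle.

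Suppose that $\|G^\circ-L_k/F_k\|_W\to0$ along a subsequence. Since the $F_k$ are bounded, $F_kG^\circ-L_k\to0$ along it. Every limit point of these models then satisfies $FG^\circ=L$, so $F=F^\circ$. This is impossible, because $F^\circ$ has no zeros on the circle.

It remains to obtain an open set of plants. Adding a stable $\tilde G$ to (C.3) adds $J^2\tilde G(Z+\eta\delta/D)$ inside the first bracket of (C.6). This term is of the kind covered by Step 2, with continuity in the $\ell^1$ norm of the impulse response of $\tilde G$. So Lemma C.2 holds for all sufficiently small $\eta$ and $\tilde G$. For fixed $\eta$, $F_1$ is continuous in $\tilde G$, and the conditions imposed on it are open. Both conclusions therefore hold for all plants of type $(m,r)$ near (C.3). ∎

## D Proof of Theorem 5.3

Consider the normal equations of (1) and their first derivatives with respect to $F$. Their entries are sample covariances of $u^{\rm pf}$ and $y^{\rm pf}$ filtered by $z^i/F$ or $z^i/F^2$.

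A causal filter $Y$ started at rest increases the root mean square over $1\le t\le N$ by at most the factor $\|Y\|_\infty$. By Assumption 2.4, we may therefore replace $A_N$ by $1/H^\circ$ with vanishing error. On a compact subset of $\mathcal S_m$, we may also truncate the filters $z^i/F$ and $z^i/F^2$ at a common length, with uniformly small error. Finitely many sample covariances remain, and they converge w.p.1 by the ergodic theorem.

Hence, w.p.1, the sample step and its derivative converge to those of (3), uniformly on compact subsets of $\mathcal S_m$. Part (a) follows by induction on $k$.

For part (b), use the norm from Appendix B. Choose a closed ball in $\mathcal S_m$, centered at $F^\circ$, on which the derivative of (B.2) has norm below one. For large $N$, the sample step is a contraction on this ball, with a constant independent of $N$, and it moves $F^\circ$ by $o(1)$. So it maps the ball into itself, and its unique fixed point there tends to $F^\circ$.

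By Theorem 5.1, some $F_k$ lies in the interior of the ball. By part (a), for large $N$ the sample iterates are stable up to that index and enter the ball. They then converge to the fixed point. The numerators converge by continuity, and their limit tends to $L^\circ$. ∎

## E Proof of Theorem 5.4

For $\sigma>0$, the minimizer in (3) is unique. For $\sigma=0$, non-uniqueness would give $QG=P$ with $0\ne Q\in\mathcal P_m$ and $P\in\mathcal P_{m+r}$. Dividing by the lowest order term of $Q$ would produce a model with $FG=L$, which is excluded. In that case the residual
$$
X_k=(F_{k+1}G-L_{k+1})/F_k
$$
is also non-zero. So Lemma A.2 applies at every step with $j=r$, and all $F_k$ are stable.

Fix a model with $F'\in\mathcal S_m$, and put $\epsilon=\|W(G-L'/F')\|_\infty$. Then
$$
V(F',L';F_k)\le(\sigma^2+\epsilon^2)\|F'/F_k\|^2 .
$$
By (B.1),
$$
V_k-\sigma^2=\|X_k\|_W^2+\sigma^2\|F_{k+1}/F_k-1\|^2 . \tag{E.1}
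$$
Thus (A.6) implies
$$
\big[\sigma^2+(1-\kappa)(V_k-\sigma^2)\big]\,\|F'/F_{k+1}\|^2\le(\sigma^2+\epsilon^2)\|F'/F_k\|^2 .
$$
Multiply these inequalities for $0\le k<K$, and use $\|F'\|^2\le4^m$ and $\|F'/F_K\|\ge1$. The smallest bracket is at most $4^{m/K}(\sigma^2+\epsilon^2)$. Taking the infimum over $(F',L')$ proves (8).

Finally,
$$
G-L_{k+1}/F_k=X_k-(F_{k+1}/F_k-1)G .
$$
The triangle and Cauchy-Schwarz inequalities, together with (E.1) and (8), give (9). ∎
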